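# Wild cluster bootstrap tests of many constraints in fixed effects models with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-robust Wald tests become hard to calibrate when the number of constraints $q$ is an appreciable fraction of the number of clusters $m$. We prove that the ordinary wild cluster bootstrap has asymptotically exact level, uniformly over $1\le q\le(1-\delta)m$ for fixed $\delta>0$. No working model is needed, and the number of estimated fixed effects may far exceed $m$. We assume that the errors are independent across clusters, symmetric, and satisfy moment bounds; that no cluster has more than a constant multiple of its share of variance or leverage; and that each tested contrast has a non-degenerate, continuous contribution from at least $q+\delta m$ clusters. We also show that the approximate Hotelling test fails in this range, even with normal errors and a correct working model. Its null rejection rate tends to zero in one simple design and to one in another. In the first design, no choice of degrees of freedom makes Hotelling's distribution accurate. Finally, we show that symmetry cannot be dropped from the bootstrap result.

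## 1 INTRODUCTION

Many hypotheses in applied economics involve a large set of coefficients. An analyst may ask whether a program affected any of a battery of outcomes, whether treatment arms are balanced on a list of covariates, or whether effects are equal across subgroups. With clustered data, such questions are usually addressed with a Wald statistic based on a cluster-robust variance estimator (CRVE).

Consider, for instance, an event study on a panel of 50 states, with fixed effects for states and periods. A joint test of 20 pre-treatment coefficients requires inverting a $20\times20$ covariance matrix estimated from 50 residual vectors. Conventional asymptotic theory treats this matrix as known. In fact, its estimation error shifts the Wald statistic by an amount comparable to the statistic itself.

Pustejovsky and Tipton (2018) documented the problem. In their simulations, a conventional 5% test of six constraints with 15 clusters rejected a true null up to 69% of the time. Building on Bell and McCaffrey (2002), they proposed an approximate Hotelling's $T^2$ (AHT) test, with degrees of freedom calculated under a working model for the errors. It removed the over-rejection, but almost never rejected in small, unbalanced designs. They left open whether the fault lies with the degrees of freedom formula or with the Hotelling family, and they named the wild cluster bootstrap (Cameron, Gelbach, and Miller 2008) as a possible remedy. Later simulations favor the bootstrap (Joshi, Pustejovsky, and Beretvas 2022), but existing theory does not explain its performance when $q$ is comparable to $m$.

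This paper addresses both questions. Our main result is that, with symmetric errors and under the balance and regularity conditions of Section 2.1, the wild cluster bootstrap test has asymptotically exact level for all $q\le(1-\delta)m$. The result covers the usual CRVEs and both restricted and unrestricted residuals. With normal errors, the bootstrap also recovers the whole null distribution. We then exhibit an unbalanced two-arm trial in which no Hotelling distribution does so. In that trial, the power of the AHT test tends to zero against a wide range of alternatives that the unrestricted bootstrap detects with probability tending to one.

Several strands of earlier work bear on these results.

* **Wild bootstrap theory.** Under symmetry, the wild bootstrap is exact if the null specifies every coefficient (Davidson and Flachaire 2008). Djogbenou, MacKinnon, and Nielsen (2019) proved validity with clustered errors and a fixed number of regressors; they allow asymmetry and more imbalance than we do. Canay, Santos, and Shaikh (2021) treated a fixed number of large clusters under a homogeneity condition. We follow them in comparing the bootstrap to a sign-change test. Mammen (1993) allowed growing dimension with independent observations, for statistics that do not invert a large CRVE.
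* **Inverted covariance matrices with proportional dimension.** Pan and Zhou (2011) and Li, Pan, and Zhou (2026) studied the one-sample Hotelling statistic for data with independent, identically distributed entries. The closest work is Boot and Ligtenberg (2025), who used symmetry to calibrate the continuous-updating objective with many moments, including clustered moments. At the true parameter value, their statistic is a quadratic form in independent signs. The Wald statistic in an unbalanced fixed effects model has no such representation, because every residual depends on every sign.
* **Other statistics.** Anatolyev and Sølvsten (2023) and Kolesár et al. (2026) test many constraints without symmetry. They replace the Wald statistic by a quadratic form with a non-random weighting matrix.

The rest of this section sets out the model and the tests. Section 2 gives the results on the bootstrap, and Section 3 those on the Hotelling approximation. Section 4 verifies our assumptions in two settings, and Section 5 concludes.

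### 1.1 Econometric framework

We consider a linear regression with non-random regressors, estimated by ordinary least squares. Fixed effects that are specific to one cluster are absorbed first. The remaining model is
$$y_i=X_i\beta+\epsilon_i,\qquad i=1,\dots,m,$$
where $X_i$ has $p$ columns, including any fixed effects shared across clusters. The errors have mean zero and unknown covariance matrices $\Sigma_i$. Let $M=(\sum_iX_i'X_i)^{-1}$, let $\hat\beta$ be the least squares estimator, and let $e_i=y_i-X_i\hat\beta$. We use the CRVEs
$$V=M\Big(\sum_i X_i'A_ie_ie_i'A_iX_i\Big)M,\qquad A_i=(I-X_iMX_i')^{-\kappa},\qquad \kappa\in\{0,\tfrac12,1\}.$$
The choice $\kappa=0$ gives the unadjusted estimator, and $\kappa=1$ gives the cluster jackknife. By Theorem 2 in the corrected version of Pustejovsky and Tipton (2018), $\kappa=\frac12$ gives their CR2 estimator under the identity working model. Scalar corrections to $V$ do not affect the bootstrap test.

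The null hypothesis is $H_0:C\beta=d$, where $C$ is $q\times p$ with rank $q$. The Wald statistic is
$$Q=(C\hat\beta-d)'(CVC')^{-1}(C\hat\beta-d),$$
taken to be zero if it is undefined.

### 1.2 Reference distributions

The wild cluster bootstrap draws independent, uniformly distributed signs $\zeta_1,\dots,\zeta_m$ and forms
$$y_i^*=X_i\tilde\beta+\zeta_i(y_i-X_i\tilde\beta).$$
In the *restricted* version, $\tilde\beta$ is the least squares estimator under $H_0$. In the *unrestricted* version, $\tilde\beta=\hat\beta$. Let $Q^*$ be the Wald statistic for the hypothesis $C\beta=C\tilde\beta$, calculated from the $y_i^*$. The bootstrap p-value is $\hat p=\Pr_\zeta(Q^*\ge Q)$, where $\Pr_\zeta$ holds the data fixed.

For the AHT test, let $\Omega$ be the CR2 matrix $CVC'$, standardized by the variance of $C\hat\beta$ under the working model. Set
$$\eta=\frac{q(q+1)}{\sum_{s,t}\operatorname{Var}(\Omega_{st})},$$
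with the variances calculated under that model and normality. The test compares $Q$ to the distribution $T^2(q,\eta)$ of $\eta\chi^2_q/\chi^2_{\eta-q+1}$, where the two chi-squared variables are independent.

## 2 THE WILD CLUSTER BOOTSTRAP

### 2.1 Assumptions

Write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Suppose that $\Psi=\sum_iX_i'\Sigma_iX_i$ is positive definite. Define standardized scores and leverage matrices by
$$z_i=\Psi^{-1/2}X_i'\epsilon_i,\qquad \Lambda_i=\Psi^{-1/2}X_i'X_iM\Psi^{1/2},$$
so that $\sum_i\operatorname{Var}(z_i)=\sum_i\Lambda_i=I$. Also define
$$P=(CM\Psi MC')^{-1/2}CM\Psi^{1/2},\qquad \Pi=\Psi^{-1/2}\{I-C'(CMC')^{-1}CM\}\Psi^{1/2}.$$
Then $PP'=I$, and $x_i=Pz_i$ is the contribution of cluster $i$ to the standardized error in $C\hat\beta$.

We consider sequences of models with $m\to\infty$. Everything may vary with $m$ except the positive constants $\delta$, $K$, and $K_k$ below.

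**Assumption 1 (symmetry).** The $\epsilon_i$ are independent, and $-\epsilon_i$ has the same distribution as $\epsilon_i$.

**Assumption 2 (moments).** For all $k\ge2$, all $i$, and all $t\in\mathbb R^p$, $(\mathbb E|t'z_i|^k)^{1/k}\le K_k|t|/\sqrt m$.

**Assumption 3 (leverage).** For all $i$, $\|\Lambda_i\|\le K/m$. For the restricted bootstrap, also $\|\Pi\|\le K$.

**Assumption 4 (informative clusters).** For each unit vector $t\in\mathbb R^q$, at least $q+\delta m$ of the variables $\sqrt m\,t'x_i$ have a density bounded by $K$.

Assumptions 2 and 3 permit imbalance by constant factors. They exclude designs with a vanishing share of treated clusters, and fixed effects that link only a few clusters. They place no limit on $p/m$ when clusters are large. If the density bound holds for every cluster, Assumption 4 says only that $q\le(1-\delta)m$. This is nearly the full range of the Wald statistic, because $V$ has rank at most $m$.

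### 2.2 Level

**Theorem 1.** *Under $H_0$ and Assumptions 1–4, for either version of the bootstrap and each $\kappa$,*
$$\sup_{0\le\alpha\le1}\big|\Pr(\hat p\le\alpha)-\alpha\big|\to0 .$$

The proof is in Appendices A and B. Because the sequence of models is arbitrary, the convergence is uniform over all designs, hypotheses, and error distributions that satisfy the assumptions with the same constants.

Residuals cannot simply be treated as errors here. When $q$ is proportional to $m$, substituting one for the other inside $V$ can change $Q$ by order $q$, whereas $Q$ fluctuates only on the scale $\sqrt q$. The proof rests on two other facts.

First, the same substitution is harmless in *generating* the bootstrap data, where the estimation error is multiplied by fresh signs. It changes $Q^*$ by only $O_p(\sqrt{q/m})$. The bootstrap is therefore close to an exact, infeasible test that changes the signs of the true errors.

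Second, the reference distribution of that exact test does not concentrate on intervals of length $o(\sqrt q)$. This is the harder step. We show that the interaction of any two clusters in $Q$ is approximately an inner product, and then integrate by parts against the Wald statistic with known variance. The result is a sum of squares that can be bounded below in terms of $Q$. We never need the mean or the limiting distribution of $Q$. The argument borrows the deletion of one or two observations from high-dimensional regression (El Karoui et al. 2013), and the use of integration by parts to bound densities from Malliavin calculus (Nualart 2006).

### 2.3 Null distribution and power

Let $\lambda=(C\beta-d)'(CM\Psi MC')^{-1}(C\beta-d)$ denote the non-centrality parameter.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(a) If $H_0$ holds and the errors are normal, then for either version of the bootstrap,*
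$$\sup_t\big|{\Pr}_\zeta(Q^*\le t)-\Pr(Q\le t)\big|\to0\quad\text{in probability.}$$

*(b) If $\lambda/\sqrt q\to\infty$, then $\hat p\to0$ in probability for the unrestricted bootstrap.*

The proof is in Appendix C. The rate in (b) is the one required by the chi-squared test when the errors are normal and their covariance is known.

### 2.4 The role of symmetry

Symmetry is unnecessary when $q$ and $p$ are fixed, but it cannot be removed from Theorem 1.

**Theorem 3.** *Let $q\le m/4$ and $q/m^{2/3}\to\infty$. There are models with independent, identically distributed clusters that satisfy $H_0$ and Assumptions 2–4, in which $\hat p\to0$ in probability for the restricted bootstrap.*

The proof is in Appendix D.

## 3 THE HOTELLING APPROXIMATION

We examine the AHT test under the conditions for which it was derived: the errors are independent standard normal, and the working model says so. We use two designs, both of which satisfy Assumptions 1–4 (see Section 4).

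The *two-arm design* has $m_1$ treated and $m_2=m-m_1$ control clusters, with $q$ outcomes per cluster. The null is that the two mean vectors are equal.

The *two-stratum design* has strata of $m/3$ and $2m/3$ clusters, with $q/2$ outcomes per cluster. The null is that both stratum mean vectors are zero. The outcomes might be within-cluster treatment contrasts from a block-randomized trial.

**Theorem 4.** *Fix a nominal level $\alpha\in(0,1)$.*

*(a) In the two-arm design, let $m_1/m\to\pi\in(0,\frac12)$ and $q/m\to\gamma\in(0,\pi)$. The rejection probability of the AHT test tends to zero whenever $\lambda=o(q)$, and in particular under $H_0$. Moreover, under $H_0$,*
$$\liminf_{m\to\infty}\ \inf_{\eta>q-1}\ \sup_t\big|\Pr(Q\le t)-\Pr\{T^2(q,\eta)\le t\}\big|>0 .$$

*(b) In the two-stratum design, let $q\le m/4$ and $q/m^{4/5}\to\infty$. The null rejection probability of the AHT test tends to one.*

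The proof is in Appendix E. Part (a) shows that both explanations considered by Pustejovsky and Tipton (2018) apply when constraints are numerous. The degrees of freedom formula puts the center of the reference distribution too high, and a Hotelling distribution with the correct center is too dispersed. The cost is substantial: for $\sqrt q\ll\lambda\ll q$, the power of the AHT test tends to zero while that of the unrestricted bootstrap tends to one. Part (b) shows that the error of the AHT test need not be conservative.

## 4 EXAMPLES

### 4.1 Regressions with fixed effects

Suppose that each $\epsilon_i$ is normal, or more generally symmetric and log-concave, and that
$$K_0^{-1}X_i'X_i\preceq \sigma^{-2}X_i'\Sigma_iX_i\preceq K_0X_i'X_i$$
for a constant $K_0$ and some $\sigma>0$. Error components absorbed by cluster-specific effects are unrestricted. Suppose also that $\|X_iMX_i'\|\le K_0/m$ for all $i$, and that for each $c\neq0$ the partial leverage
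$$|X_iMC'c|^2/(c'CMC'c)$$
is at least $1/(K_0m)$ in at least $q+\delta m$ clusters.

Then Assumptions 1–4 hold. Re-parameterization changes $z_i$, $\Lambda_i$, and $\Pi$ only by an orthogonal transformation, so we may take $M=I$. The condition number of $\Psi$ is then at most $K_0^2$, which gives
$$\|\Lambda_i\|\le K_0^2/m,\qquad \|\Pi\|\le K_0,\qquad \operatorname{Var}(z_i)\preceq (K_0^3/m)I.$$
For a unit vector $t$, the partial leverage condition gives $\operatorname{Var}(t'x_i)\ge1/(K_0^3m)$ in the required number of clusters. Finally, a centered log-concave variable with unit variance has its density and each of its moments bounded by universal constants.

### 4.2 Multiple outcomes and event studies

Consider a two-arm comparison of $q$ outcomes, in which each arm has at least a fixed positive share of the clusters. Each cluster in arm $g$ has leverage $1/m_g$, and all partial leverages are of order $1/m$. Let the errors be symmetric and log-concave, with $K_0^{-1}\Sigma_0\preceq\Sigma_i\preceq K_0\Sigma_0$ for an arbitrary positive definite $\Sigma_0$. Multiplying every outcome vector by $\Sigma_0^{-1/2}$ changes neither $Q$ nor $Q^*$, and brings the model under Section 4.1. Theorem 1 therefore applies for all $q\le(1-\delta)m$.

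A balanced event study with a common adoption date, state and period effects, and a full set of leads and lags has this form. For the test of pre-treatment coefficients, the outcome vector consists of differences from the base period. Because $\Sigma_0$ is arbitrary, the common pattern of serial dependence may be as strong as a random walk.

## 5 CONCLUSION

With many constraints, the null distribution of a cluster-robust Wald statistic depends on the design in ways that a single degrees of freedom parameter cannot capture. With symmetric errors and under our balance and regularity conditions, the wild cluster bootstrap accounts for this dependence automatically. This supports its use for joint tests in moderately unbalanced designs, with no change to existing software.

The results are asymptotic and give no numerical error bound for a particular $m$. We have not tried to minimize the number of moments required. Designs with dominant clusters, with fixed effects shared by few clusters, or with $q/m\to1$ remain to be studied.

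## REFERENCES

Anatolyev, S., and M. Sølvsten. 2023. "Testing many restrictions under heteroskedasticity." *Journal of Econometrics* 236: 105473.

Bell, R. M., and D. F. McCaffrey. 2002. "Bias reduction in standard errors for linear regression with multi-stage samples." *Survey Methodology* 28: 169–181.

Boot, T., and J. W. Ligtenberg. 2025. "Identification- and many instrument-robust inference via invariant moment conditions." arXiv:2303.07822.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Cameron, A. C., J. B. Gelbach, and D. L. Miller. 2008. "Bootstrap-based improvements for inference with clustered errors." *Review of Economics and Statistics* 90: 414–427.

Canay, I. A., A. Santos, and A. M. Shaikh. 2021. "The wild bootstrap with a 'small' number of 'large' clusters." *Review of Economics and Statistics* 103: 346–363.

Davidson, K. R., and S. J. Szarek. 2001. "Local operator theory, random matrices and Banach spaces." In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. North-Holland.

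Davidson, R., and E. Flachaire. 2008. "The wild bootstrap, tamed at last." *Journal of Econometrics* 146: 162–169.

de la Peña, V. H., and E. Giné. 1999. *Decoupling*. Springer.

Djogbenou, A. A., J. G. MacKinnon, and M. Ø. Nielsen. 2019. "Asymptotic theory and wild bootstrap inference with clustered errors." *Journal of Econometrics* 212: 393–412.

El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu. 2013. "On robust regression with high-dimensional predictors." *Proceedings of the National Academy of Sciences* 110: 14557–14562.

Joshi, M., J. E. Pustejovsky, and S. N. Beretvas. 2022. "Cluster wild bootstrapping to handle dependent effect sizes in meta-analysis with a small number of studies." *Research Synthesis Methods* 13: 457–477.

Kolesár, M., P. Min, W. Wang, and Y. Zhang. 2026. "Cluster-robust inference for quadratic forms." arXiv:2602.13537.

Li, Y., G. Pan, and W. Zhou. 2026. "When is Hotelling's $T^2$ asymptotically $F$-distributed?" arXiv:2610.12903.

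Livshyts, G. V. 2021. "The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding." *Journal d'Analyse Mathématique* 145: 257–306.

Mammen, E. 1993. "Bootstrap and wild bootstrap for high dimensional linear models." *Annals of Statistics* 21: 255–285.

Marchenko, V. A., and L. A. Pastur. 1967. "Distribution of eigenvalues for some sets of random matrices." *Mathematics of the USSR-Sbornik* 1: 457–483.

Nualart, D. 2006. *The Malliavin Calculus and Related Topics*. 2nd ed. Springer.

Pan, G. M., and W. Zhou. 2011. "Central limit theorem for Hotelling's $T^2$ statistic under large dimension." *Annals of Applied Probability* 21: 1860–1910.

Pustejovsky, J. E., and E. Tipton. 2018. "Small-sample methods for cluster-robust variance estimation and hypothesis testing in fixed effects models." *Journal of Business & Economic Statistics* 36: 672–683. Corrected version: arXiv:1601.01981.

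## Appendix A: Preliminary results

Assumptions 1–4 are in force in Appendices A–C, and $m$ is large. We assume $H_0$ except in the proof of Theorem 2(b).

### A.1 Notation

Let $z_+=\sum_jz_j$. A power series expansion gives $X_k'A_k=(I-X_k'X_kM)^{-\kappa}X_k'$. Hence
$$Q=Q(z)=S'(U'U)^{-1}S,\qquad S=\sum_jx_j,$$
where $U$ is the $m\times q$ matrix whose $k$th row is the transpose of
$$P(I-\Lambda_k)^{-\kappa}(z_k-\Lambda_kz_+)=x_k+\sum_jL_{kj}z_j .$$
The matrices $L_{kj}$ are non-random, and $\|L_{kj}\|=O(1/m)$ by Assumption 3. Likewise, $Q^*=Q(z^*)$ with
$$z_i^*=\zeta_i(z_i-\Gamma_iz_+).$$
Here $\Gamma_i=\Lambda_i\Pi$ for the restricted bootstrap and $\Gamma_i=\Lambda_i$ for the unrestricted one, so $\|\Gamma_i\|=O(1/m)$.

Put $z_i^\circ=\zeta_iz_i$ and $Q^\circ=Q(z^\circ)$. By symmetry, $z^\circ$ is distributed as $z$ and is independent of $\zeta$. Also, the law of $(z,z^\circ)$ is unchanged if one $z_j$ changes sign while $z^\circ$ is held fixed.

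Let $Y$ have rows $x_k'$. Write $U=\sum_jZ_j$, where $Z_j$ is the part of $U$ that is linear in $z_j$. Denote the $k$th coordinate of a vector $v$ by $[v]_k$. Then
$$Z_j'v=B_j(v)z_j,\qquad B_j(v)=[v]_jP+\sum_k[v]_kL_{kj},\qquad \|B_j(v)\|\le|[v]_j|+O(|v|/\sqrt m).\tag{A1}$$
For a set $J$ of at most two clusters, a superscript $J$ means that $z_j$ is replaced by zero for $j\in J$.

Set $\rho=\sqrt{q/m}\le1$ and $\omega=\rho/\sqrt m$. We write $\xi\prec b$ if $(\mathbb E|\xi|^k)^{1/k}=O(b)$ for every $k$, uniformly in the cluster indices. Such bounds may be added and multiplied, and they are preserved by conditional expectation. An event is *negligible* if its probability is $O(m^{-k})$ for every $k$.

We use three standard facts.

1. By Assumption 2 and Minkowski's inequality, $Az_j\prec b/\sqrt m$ if the matrix $A$ is independent of $z_j$ and $\|A\|_F\prec b$.
2. For fixed vectors $c_j$ and $c_{ij}$, the $L^k$ norms of $\sum_j\zeta_jc_j$ and $\sum_{i\ne j}\zeta_i\zeta_jc_{ij}$ are at most a constant, depending on $k$, times $(\sum|c_j|^2)^{1/2}$ and $(\sum|c_{ij}|^2)^{1/2}$. These are the Khintchine inequalities (de la Peña and Giné 1999, Ch. 3). By symmetrization, the first also bounds sums of independent centered terms.
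3. If $f$ is a function of independent variables and $f^j$ does not depend on the $j$th, then $\operatorname{Var}f\le\sum_j\mathbb E(f-f^j)^2$. This is the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Thm. 3.1).

The first two give
$$S^J\prec\sqrt q,\quad x_j\prec\rho,\quad \|Z_j\|_F\prec\rho,\quad \|U-Y\|_F\prec\rho,\quad \|Y\|_F^2-q\prec q/\sqrt m .$$
They also give
$$\text{row }j\text{ of }U^J\prec\omega\ \ (j\in J),\qquad \|Z_jA\|_F\prec b/\sqrt m,\tag{A2}$$
where $A$ is any matrix independent of $z_j$ with $\|A\|_F\prec b$.

### A.2 Invertibility

**Lemma 1.** *There is a constant $c>0$ such that, outside a negligible event, the smallest singular values of $U(z^*)$ and of all $U^J$ with $|J|\le2$ exceed $2c$.*

*Proof. Step 1.* Let $F$ be any $m\times q$ matrix with rows $(\sum_jN_{kj}z_j)'$, where the $N_{kj}$ are non-random with norm $O(1/m)$. The $(k,l)$ entry of $FF'$ is $\sum_{i,j}z_i'N_{ki}'N_{lj}z_j$. Terms with $i\ne j$ are $\prec\sqrt q/m^3$, and terms with $i=j$ are $\prec q/m^3$. By symmetry and the Khintchine inequalities, the centered entry is $\prec\sqrt q/m^2$. Thus
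$$\|FF'-\mathbb EFF'\|_F\prec m^{-1/2},\qquad\operatorname{tr}\mathbb EFF'=O(1).$$
Given $\tau>0$, let $\mathcal F$ be spanned by the eigenvectors of $\mathbb EFF'$ with eigenvalue above $\tau^2/32$. This subspace is non-random and has dimension $O(\tau^{-2})$. Outside a negligible event, $\operatorname{dist}(Ft,\mathcal F)\le\tau/4$ for all unit vectors $t$.

*Step 2.* We claim that there is $\tau\in(0,\frac12)$ such that, for any non-random subspace $\mathcal F$ of bounded dimension $D$,
$$\inf_{|t|=1}\operatorname{dist}(Y^Jt,\mathcal F)\ge\tau$$
outside a negligible event. We use a volume argument that, like that of Livshyts (2021), needs only the Frobenius norm. We may assume that $\|Y\|_F^2\le2q$.

Fix a $\tau$-net, with at most $(7\sqrt m/\tau)^D$ points, of the ball of radius $3\sqrt m$ in $\mathcal F$. Call $v$ *bad* if $\frac12\le|v|\le\frac32$ and $Y^Jv$ is within $4\tau$ of the net. Suppose that the claim fails at $t$. The average of $|Y^J(v-t)|^2$ over the ball $|v-t|\le\tau$ is at most $2\tau^2$, so at least half of this ball is bad.

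For a fixed $v$ with $|v|\ge\frac12$, at least $n=\lceil q+\delta m\rceil-2$ of the independent coordinates of $Y^Jv$ have density at most $2K\sqrt m$. A ball of radius $4\tau$ in $\mathbb R^n$ has volume at most $(4\tau\sqrt{2\pi e/n})^n$. Therefore $v$ is bad with probability at most $(7\sqrt m/\tau)^D(K'\tau)^n$, where $K'\ge1$ depends only on $K$ and $\delta$. Markov's inequality for the volume of the bad set bounds the failure probability by
$$2\Big(\frac3{2\tau}\Big)^q\Big(\frac{7\sqrt m}\tau\Big)^D(K'\tau)^n\le\frac2{\tau^{2}}\Big(\frac{7\sqrt m}\tau\Big)^D\Big(\frac{3K'\tau^\delta}2\Big)^m .$$
Any $\tau<\frac12$ with $3K'\tau^\delta\le1$ proves the claim. This choice does not depend on $D$.

*Step 3.* Applying both steps with $F=U^J-Y^J$ gives $|U^Jt|\ge3\tau/4$ for all unit $t$.

For the bootstrap, put $d_i=z_i^*-z_i^\circ=-\zeta_i\Gamma_iz_+$. Then
$$U(z^*)=U(z^\circ)+\operatorname{diag}(\zeta)F_1+F_2,\tag{A3}$$
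where $F_1$ has rows $-(P\Gamma_kz_+)'$ and $F_2$ has rows $(\sum_iL_{ki}d_i)'$. The Khintchine inequality, conditional on $z$, gives $\|F_2\|_F\prec\omega$.

Let $\mathcal F_0$ and $\mathcal F_1$ be the subspaces that Step 1 assigns to $U(z^\circ)-Y(z^\circ)$ and to $F_1$. Because $z^\circ$ is independent of $\zeta$, Step 2 applies to $Y(z^\circ)$, conditional on $\zeta$, with $\mathcal F=\mathcal F_0+\operatorname{diag}(\zeta)\mathcal F_1$. Hence $|U(z^*)t|\ge\tau/4$ for all unit $t$, outside a negligible event. Take $c=\tau/9$. ∎

For any configuration of scores, define $\theta=(U'U)^{-1}S$ if the smallest singular value of $U$ is at least $c$, and $\theta=0$ otherwise. Put $a=U\theta$, and redefine $Q=S'\theta$. This changes the statistics only on negligible events, and it ensures that $|\theta|+|a|=O(|S|)$. All variables below are $\prec$ some power of $m$, so we may use identities that hold outside negligible events.

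### A.3 The influence of one and two clusters

The vector $\theta$ maximizes $\mathcal L(t)=2S't-|Ut|^2$, and
$$U'a=S,\qquad Q=\mathcal L(t)+|U(\theta-t)|^2\quad\text{for all }t.\tag{A4}$$
Suppose that $(S,U)$ changes to $(S+s,\tilde U)$, with $\tilde U=U+Z$. Put $b=s-Z'a$. Applying (A4) to the new pair at $t=\theta$ gives
$$\tilde\theta-\theta=(\tilde U'\tilde U)^{-1}(b-\tilde U'Z\theta),\qquad \tilde Q-Q=2\theta'b-|Z\theta|^2+|\tilde U(\tilde\theta-\theta)|^2.\tag{A5}$$
In particular, $|\tilde\theta-\theta|+|\tilde U(\tilde\theta-\theta)|=O(|b|+|Z\theta|)$.

Take as a *base* the configuration in which $z_j$, and possibly one other score, is set to zero. Mark its quantities with a subscript 0. Let restoring $z_j$ change $\theta_0$, $a_0$, and $Q_0$ to $\theta_0+h_j$, $a_0+f_j$, and $Q_j$. Then
$$f_j=g_j+r_j,\qquad g_j=U_0h_j,\qquad r_j=Z_j(\theta_0+h_j).$$
The equation $U'a=S$, before and after the change, gives
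$$U_0'f_j=x_j-Z_j'(a_0+f_j).\tag{A6}$$

**Lemma 2.**

*(i) Each of $h_j$, $f_j$, $g_j$, $r_j$, and $Q_j-Q_0$ is $\prec\rho$. For $k\ne j$, $[r_j]_k\prec\rho/m$.*

*(ii) Let $t$ be independent of $z_j$, with $t\prec\tau$. Then $t'h_j\prec\tau/\sqrt m$. If also $U_0t\prec\tau$, then $g_j'U_0t\prec\tau/\sqrt m$.*

*Proof.* By (A2), $[a_0]_j\prec\omega\sqrt q\le1$. By (A1), the vector $b=x_j-Z_j'a_0$ is therefore $z_j$ multiplied by an independent $q\times p$ matrix with operator norm $\prec1$. Thus $b$, $\theta_0'b$, and $Z_j\theta_0$ are $\prec\rho$. Equation (A5) now bounds $h_j$, $Q_j-Q_0$, and $f_j=(U_0+Z_j)h_j+Z_j\theta_0$. The bounds on $r_j$ and $g_j=f_j-r_j$ follow. For $k\neq j$,
$$[r_j]_k=(\theta_0+h_j)'L_{kj}z_j\prec\rho/m+\rho^2/m .$$

For (ii), equation (A6) gives
$$g_j'U_0t=t'b-f_j'Z_jt-r_j'U_0t.$$
The first two terms are $\prec\tau/\sqrt m$. In the third, coordinate $j$ contributes $\prec\rho\omega\tau$ by (A2), and the other coordinates contribute $\prec\rho\tau/\sqrt m$ by (i). This proves the second claim. The first follows on replacing $t$ with $(U_0'U_0)^{-1}t$, taken as zero when $U_0$ has a singular value below $c$. ∎

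Define $\Delta_j=Q-Q^j$ and $\Delta_{jl}=Q-Q^j-Q^l+Q^{jl}$.

**Lemma 3.** *For $j\ne l$, take the base with $z_j=z_l=0$. Then*
$$g_j'g_l\prec\omega,\qquad\Delta_{jl}-2g_j'g_l\prec\omega^2,\qquad U^j(\theta-\theta^j)-g_j\prec\omega .$$

*Proof.* The vectors $h_l$, $f_l$, and $g_l$ are independent of $z_j$. The first claim is Lemma 2(ii) with $t=h_l$.

Put $w=Z_jh_l+Z_lh_j$, so that $w\prec\omega$ by (A2). We have $[f_l]_j=[U_0h_l]_j+[r_l]_j\prec\omega$, and hence $\|B_j(f_l)\|\prec\omega$. Together with Lemma 2(i), this gives
$$Z_j'f_l\prec\omega,\qquad f_l'Z_jh_l\prec\omega^2,\qquad r_j'r_l\prec\rho^2/m=\omega^2.\tag{A7}$$
The same bounds hold with $j$ and $l$ exchanged.

Consider the trial value $\bar\theta=\theta_0+h_j+h_l$. It satisfies $U\bar\theta=a_0+f_j+f_l+w$. By (A6),
$$S-U'U\bar\theta=-Z_j'f_l-Z_l'f_j-U'w .$$
Therefore $\theta-\bar\theta\prec\omega$ and $U(\theta-\bar\theta)\prec\omega$. By (A4), $Q-\mathcal L(\bar\theta)\prec\omega^2$. Expanding the squares and then using (A6) gives
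$$\begin{aligned}\mathcal L(\bar\theta)-Q_j-Q_l+Q_0&=2x_j'h_l+2x_l'h_j-2f_j'f_l-2(a_0+f_j+f_l)'w-|w|^2\\&=2(f_j'g_l+f_l'g_j-f_j'f_l)-2f_l'Z_jh_l-2f_j'Z_lh_j-|w|^2 .\end{aligned}$$
The expression in parentheses equals $g_j'g_l-r_j'r_l$, so (A7) proves the second claim.

Finally, $\theta^j=\theta_0+h_l$ and $U^j=U_0+Z_l$. Hence
$$U^j(\theta-\theta^j)-g_j=Z_lh_j+(U-Z_j)(\theta-\bar\theta)\prec\omega.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1 Comparison with the sign-change test

**Lemma 4.** $Q^*-Q^\circ\prec\rho$.

*Proof.* In this proof, $\theta$ and $a$ are evaluated at $z^\circ$. Split $\theta$ as $\theta^j+(\theta-\theta^j)$. For any non-random $q\times p$ matrix $A$, Lemma 2 then gives
$$\theta'Az_j^\circ\prec\|A\|\rho.\tag{A8}$$
In particular, $[a]_k=\theta'Pz_k^\circ+\sum_j\theta'L_{kj}z_j^\circ\prec\rho$.

Apply (A5) to the change from $z^\circ$ to $z^*$. Since $d_i=-\sum_j\zeta_i\zeta_j\Gamma_iz_j^\circ$, we have
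$$b=-\sum_{i,j}\zeta_i\zeta_jc_{ij},\qquad c_{ij}=\{P-B_i(a)\}\Gamma_iz_j^\circ .$$
Expanding $B_i(a)$ by (A1) and using (A8) shows that $c_{ij}\prec\rho/m$ and $\theta'c_{ij}\prec\rho/m$. These quantities depend only on $z^\circ$, which is independent of $\zeta$. Bound the terms with $i=j$ by the triangle inequality and the rest by the Khintchine inequality. This gives $b\prec\rho$ and $\theta'b\prec\rho$.

By (A3), $Z\theta=\operatorname{diag}(\zeta)F_1\theta+F_2\theta$. Here $F_2\theta\prec\omega\sqrt q\le\rho$, and
$$[F_1\theta]_k=-\sum_j\zeta_j\theta'P\Gamma_kz_j^\circ\prec\rho/\sqrt m.$$
Thus $Z\theta\prec\rho$, and (A5) completes the proof. ∎

### B.2 Dispersion of the sign-change distribution

**Lemma 5.** *Let $W=Q-Q^\circ$. If $\varepsilon_m\to0$, then $\Pr(|W|\le\varepsilon_m\sqrt q)\to0$.*

*Proof.* By passing to subsequences, we may assume that $q$ is constant or that $q\to\infty$.

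If $q$ is constant, then $U'U\to I$ in probability. By Lyapunov's theorem, $S(z)$ and $S(z^\circ)$ converge jointly to independent standard normal vectors. Thus $(Q,Q^\circ)$ converges to a pair of independent $\chi^2_q$ variables, and the claim follows. Assume from now on that $q\to\infty$.

*Step 1: two matrices.* Let $\mathbb E_j$ denote integration over $z_j$, and define
$$T_j=\mathbb E_j[\theta x_j']=\mathbb E_j[(\theta-\theta^j)x_j'],\qquad R_j=U^jT_j,\qquad T=\sum_jT_j,\qquad R=\sum_jR_j .$$
For any random vector $v$, the Cauchy–Schwarz inequality applied row by row gives
$$\|\mathbb E_j[vx_j']\|_F\le K_2m^{-1/2}(\mathbb E_j|v|^2)^{1/2}.$$
Lemma 2 therefore gives $\|T_j\|_F\prec\omega$ and $\|R_j\|_F\prec\omega$, so that $\|R\|_F\prec\sqrt q$.

With the base of Lemma 3, put $R_{jl}=\mathbb E_j[g_jx_j']$. Then
$$\|R_j-R_{jl}\|_F\prec\omega/\sqrt m,\qquad \mathbb E_j\mathbb E_l[(x_j'x_l)(g_j'g_l)]=\operatorname{tr}(R_{jl}'R_{lj}).\tag{A9}$$

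*Step 2: integration by parts.* Let $N$ have entries $N_{jl}=x_j'x_l\prec\omega$ for $j\ne l$, and zero diagonal. Then $\mathbb E(\sum N_{jl})^2\le2q$. Also,
$$\mathbb E\|N\|^4\le\mathbb E\operatorname{tr}N^4=O(q).$$
To see this, note that a term of $\mathbb E\operatorname{tr}N^4$ with four distinct indices is the trace of a product of four matrices $\operatorname{Var}(x_j)$, and so is $O(q/m^4)$. The other $O(m^3)$ terms are each $O(\omega^4)$.

Fix $s\ne0$, and put $u=s/\sqrt q$ and $\mathrm i=\sqrt{-1}$. Constants in this step may depend on $s$. Changing the sign of one score shows that
$$\mathbb E\big[N_{jl}e^{\mathrm iu(Q^J-Q^\circ)}\big]=0\quad\text{for non-empty }J\subseteq\{j,l\}.$$
Subtract the terms for $J=\{j\}$ and $J=\{l\}$ from $\mathbb E[N_{jl}e^{\mathrm iuW}]$, and add the term for $J=\{j,l\}$. With $v_j=1-e^{-\mathrm iu\Delta_j}$, this gives
$$\mathbb E\Big[e^{\mathrm iuW}\sum_{j\ne l}N_{jl}\Big]=\mathbb E\Big[e^{\mathrm iuW}\sum_{j\ne l}N_{jl}v_jv_l\Big]+\sum_{j\ne l}\mathbb E\Big[N_{jl}e^{\mathrm iu(W-\Delta_j-\Delta_l)}(e^{\mathrm iu\Delta_{jl}}-1)\Big].\tag{A10}$$
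The left side has modulus at most $\sqrt{2q}$. Because $\sum_j|v_j|^2\prec mu^2\rho^2=s^2$, the first term on the right is $O(q^{1/4})$.

For the last term, let $W^J$ be $W$ with the scores in $J$ set to zero in both $z$ and $z^\circ$. It is independent of those scores, and $u(W-W^J)\prec m^{-1/2}$. By Lemma 3 and (A9), the $(j,l)$ summand equals
$$2\mathrm iu\,\mathbb E\big[e^{\mathrm iuW^{jl}}N_{jl}\,g_j'g_l\big]+O\Big(\frac{|u|\omega^2}{\sqrt m}\Big)=2\mathrm iu\,\mathbb E\big[e^{\mathrm iuW}\operatorname{tr}(R_j'R_l)\big]+O\Big(\frac{|u|\omega^2}{\sqrt m}\Big).$$
Now $m^2\omega^2=q$ and $\sum_j\|R_j\|_F^2\prec1$. The last term of (A10) is therefore $2\mathrm iu\,\mathbb E[e^{\mathrm iuW}\|R\|_F^2]+O(1)$. It follows that
$$\limsup_m\ q^{-1}\big|\mathbb E\big[e^{\mathrm isW/\sqrt q}\|R\|_F^2\big]\big|\le1/|s| .$$

The expression after the $\limsup$ is also bounded by a constant $K''$, uniformly in $s$ and $m$. Average it over $s\sim N(0,A^2)$, where $A>0$, and put $\phi=\exp\{-A^2W^2/(2q)\}$. The reverse Fatou lemma gives
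$$\limsup_m\ q^{-1}\mathbb E\big[\phi\|R\|_F^2\big]\le\psi(A):=\mathbb E\min(K'',1/|s|),\tag{A11}$$
and $\psi(A)\to0$ as $A\to\infty$.

*Step 3: bounding $Q$ by $R$.* Fix $A$, and define $\phi^j$ using $W^j$ in place of $W$. Then $\phi-\phi^j\prec m^{-1/2}$. Both $x_j'\theta$ and $\operatorname{tr}T_j$ are $\prec\rho$, and $\mathbb E[\phi^jx_j'\theta]=\mathbb E[\phi^j\operatorname{tr}T_j]$. Since $Q=\sum_jx_j'\theta$, summing over $j$ gives
$$\mathbb E[\phi Q]=\mathbb E[\phi\operatorname{tr}T]+O(\sqrt q).$$
By Lemma 1, $\operatorname{tr}T\le\sqrt q\,\|T\|_F\le c^{-1}\sqrt q\,\|UT\|_F$. Because $T_j$ is independent of $z_j$, (A2) gives
$$\|UT-R\|_F\le\sum_j\|Z_jT_j\|_F\prec\rho .$$
Combining these bounds with (A11), the Cauchy–Schwarz inequality, and $\phi\le1$, we obtain
$$\limsup_m\ q^{-1}\mathbb E[\phi Q]\le c^{-1}\psi(A)^{1/2}.\tag{A12}$$

*Step 4: conclusion.* Maximizing $\mathcal L$ over multiples of $S$ gives $Q\ge|S|^4/|US|^2$. Here
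$$|S|^2=\|Y\|_F^2+\sum N_{jl}=q\{1+o_p(1)\}.$$
Also $US\prec\sqrt q$, because $[YS]_j=|x_j|^2+x_j'S^j\prec\rho$ and $\|U-Y\|_F\prec\rho$. Thus $q/Q=O_p(1)$.

For any $b>0$,
$$\Pr(|W|\le\sqrt q/A)\le\Pr(Q<bq)+\frac{e^{1/2}\,\mathbb E[\phi Q]}{bq}.$$
Using (A12), let $m\to\infty$, then $A\to\infty$, and then $b\to0$. ∎

### B.3 Completion of the proof

Given the unordered pairs $\{z_i,-z_i\}$, the statistics $Q$ and $Q^\circ$ are independent and identically distributed. Let $\xi$ be an independent uniform variable on $(0,1)$. The randomized p-value
$$p^\circ={\Pr}_\zeta(Q^\circ>Q)+\xi\,{\Pr}_\zeta(Q^\circ=Q)$$
is then exactly uniform. If $|W|>|Q^*-Q^\circ|$, then $Q^*$ and $Q^\circ$ lie strictly on the same side of $Q$. Hence
$$\mathbb E|\hat p-p^\circ|\le\Pr(|W|\le m^{-1/4}\sqrt q)+\Pr(|Q^*-Q^\circ|>m^{1/4}\rho)+o(1),$$
where the last term accounts for the redefinition of the statistics on negligible events. The right side tends to zero by Lemmas 4 and 5. Thus $\hat p$ converges in distribution to a uniform variable. The limit is continuous, so the distribution functions converge uniformly. ∎

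## Appendix C: Proof of Theorem 2

By Lemma 2 and the Efron–Stein inequality, $\operatorname{Var}Q=O(m\rho^2)=O(q)$.

**Part (a).** Put $\bar Q=(Q-\mathbb EQ)/\sqrt q$. By passing to subsequences, we may assume that $\bar Q$ has a limiting law $\nu$, and that $q$ is constant or $q\to\infty$. Let $f$ be smooth and bounded, with bounded derivative. Define $G(z)=\mathbb E_\zeta f\{\bar Q(z^\circ)\}$. We first show that $\operatorname{Var}G\to0$.

We have $\operatorname{Var}G=\operatorname{Cov}[f\{\bar Q(z)\},f\{\bar Q(z^\circ)\}]$. For constant $q$, this tends to zero by the joint limit in the proof of Lemma 5.

Suppose that $q\to\infty$, and let $\theta^\circ,a^\circ$ denote values at $z^\circ$. For a non-random matrix $A$, the variable $\theta'A\theta^\circ$ has mean zero, because $\theta$ is odd in $z$. By Lemma 2, setting $z_j$ and $z_j^\circ$ to zero changes it by $\prec\|A\|\rho$. The Efron–Stein inequality gives
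$$\mathbb E(\theta'A\theta^\circ)^2=O(\|A\|^2q).\tag{A13}$$

By (A5), the gradient of $Q$ with respect to $z_j$ is $2\{P-B_j(a)\}'\theta$. The matrix $P-B_j(a)$ is a combination of $P,L_{1j},\dots,L_{mj}$ with coefficients $\prec1$, and the norms of these matrices sum to $O(1)$. Hence (A13) implies
$$\mathbb E\big|\theta'\{P-B_j(a)\}\{P-B_j(a^\circ)\}'\theta^\circ\big|=O(\sqrt q).$$

To make $G$ locally Lipschitz, multiply $f(\bar Q)$ by a Lipschitz function of the smallest singular value of $U$, equal to zero below $c$ and to one above $2c$. By Lemma 1, this affects the function and its gradient only on a negligible event. Writing $|\nabla_jG|^2$ as an average over two independent sign vectors now gives $\mathbb E|\nabla_jG|^2=O(q^{-1/2})$. The Gaussian Poincaré inequality (Boucheron, Lugosi, and Massart 2013, Thm. 3.20) yields
$$\operatorname{Var}G\le\frac{K_2^2}m\sum_j\mathbb E|\nabla_jG|^2\to0 .$$

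It follows that the conditional law of $\bar Q(z^\circ)$ given $z$ converges weakly to $\nu$, in probability. By Lemma 4, the same holds for $\bar Q(z^*)$. Moreover, $W/\sqrt q$ converges to the difference of two independent draws from $\nu$. An atom of $\nu$ would contradict Lemma 5. Hence $\nu$ is continuous, and the distribution functions converge uniformly.

**Part (b).** Let $\mu=(CM\Psi MC')^{-1/2}(C\beta-d)$, so that $|\mu|^2=\lambda$. The unrestricted $Q^*$ does not depend on $\beta$. The observed statistic is
$$Q(z)+2\mu'\theta+\mu'(U'U)^{-1}\mu .$$
Lemma 4 and the variance bound give $Q^*-Q(z)=O_p(\sqrt q)$. Since $\mathbb E\theta=0$, Lemma 2(ii) and the Efron–Stein inequality give $\mu'\theta=O_p(\sqrt\lambda)$. Finally,
$$\mu'(U'U)^{-1}\mu\ge\lambda^2/|U\mu|^2,\qquad |U\mu|^2=O_p(\lambda).$$
If $\lambda/\sqrt q\to\infty$, this last term dominates the other two. The observed statistic then exceeds $Q^*$ with probability tending to one, so $\mathbb E\hat p\to0$. ∎

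## Appendix D: Proof of Theorem 3

Here and in Appendix E, we use the following bound (Davidson and Szarek 2001, Thm. II.13). For $n\ge q$, the singular values of an $n\times q$ standard normal matrix lie within $\sqrt q+t$ of $\sqrt n$, except with probability at most $2e^{-t^2/2}$.

Let $y_i=\beta+\epsilon_i\in\mathbb R^q$, and test $\beta=0$. Take $\epsilon_i=(u_i,\sigma_ig_i')'$, where $u_i\sim N(0,1)$ and $g_i\sim N(0,I_{q-1})$ are independent. Set $\sigma_i=1$ if $u_i>0$, and $\sigma_i=1/10$ otherwise. Assumptions 2 and 3 are immediate. For Assumption 4, consider a unit linear combination of $\epsilon_i$. Its density is bounded conditional on $u_i$ if the coefficient vector of $g_i$ has length at least $\frac12$. Otherwise, its density is bounded conditional on $g_i$ and the sign of $u_i$.

Let $H$ be the projection onto the column space of the matrix with rows $y_i'$. Then $Q$ and $Q^*$ are the same increasing function of $\mathbf 1'H\mathbf 1$ and $\zeta'H\zeta$. The latter has conditional mean $q$ and variance at most $2q$. It therefore suffices to show that $(\mathbf 1'H\mathbf 1-q)/\sqrt q\to\infty$ in probability.

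Let $\tilde H$ be the corresponding projection for the rows $\sigma_ig_i'$, and let $u=(u_1,\dots,u_m)'$. Then
$$\mathbf 1'H\mathbf 1\ge\mathbf 1'\tilde H\mathbf 1+\{\mathbf 1'(I-\tilde H)u\}^2/|u|^2 .$$
Averaging over the signs of the $g_i$ gives
$$\mathbf 1'\tilde H\mathbf 1=q+O_p(\sqrt q),\qquad \mathbf 1'(I-\tilde H)u=-\sum_i\tilde H_{ii}u_i+O_p(\sqrt m).$$

With probability tending to one, $\sum_{u_i>0}g_ig_i'\succeq(m/25)I$ and $\sum_{u_i\le0}|g_i|^2\le mq$. On that event, $\sum_{u_i\le0}\tilde H_{ii}\le q/4$, while $\operatorname{tr}\tilde H=q-1$. The $|u_i|$ are independent of $\tilde H$ and of the signs of the $u_i$. Hence
$$\sum_i\tilde H_{ii}u_i\ge(q/2-1)\,\mathbb E|u_1|-O_p(\sqrt q).$$
It follows that $\mathbf 1'H\mathbf 1-q$ is at least a positive constant times $q^2/m$, less $O_p(\sqrt q)$. The first term dominates when $q/m^{2/3}\to\infty$. ∎

## Appendix E: Proof of Theorem 4

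**Part (a).** The CR2 estimator is the sum of the two sample covariance matrices, each divided by its arm size. Thus
$$Q=(\xi+\mu)'\Omega^{-1}(\xi+\mu),\qquad\Omega=\sum_{j=1}^{m-2}w_jg_jg_j',$$
where $\xi,g_1,g_2,\dots$ are independent $N(0,I_q)$ vectors and $|\mu|^2=\lambda$. Arm $g$ contributes $m_g-1$ weights equal to $(m-m_g)/\{m(m_g-1)\}$. The weights sum to one, and $\eta=1/\sum_jw_j^2$.

Let $B$ equal $\gamma(1-\pi)/\pi$ with probability $1-\pi$, and $\gamma\pi/(1-\pi)$ with probability $\pi$. This is the limiting law of $qw_j$ when $j$ is drawn with probability $w_j$. It is non-degenerate, and $q/\eta\to\mathbb EB<1$.

We next use the standard resolvent calculation for matrices of this type (Marchenko and Pastur 1967). Put $\Omega_j=\Omega-w_jg_jg_j'$. Except with exponentially small probability, the eigenvalues of $\Omega$ and of every $\Omega_j$ lie in a fixed compact subset of $(0,\infty)$. Concentration of normal quadratic forms and eigenvalue interlacing give
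$$g_j'\Omega_j^{-r}g_j=\operatorname{tr}\Omega^{-r}+o_p(q),\qquad r=1,2,$$
uniformly in $j$. Substitute $\Omega^{-1}g_j=\Omega_j^{-1}g_j/(1+w_jg_j'\Omega_j^{-1}g_j)$ into the identities
$$q=\sum_jw_jg_j'\Omega^{-1}g_j,\qquad\operatorname{tr}\Omega^{-1}=\sum_jw_j|\Omega^{-1}g_j|^2 .$$
This shows that $q^{-1}\operatorname{tr}\Omega^{-r}\to s_r$ in probability, where
$$1=\mathbb E\frac{s_1}{1+s_1B},\qquad s_1=\mathbb E\frac{s_2}{(1+s_1B)^2}.$$
The first equation has a unique root, because its right side is strictly increasing in $s_1$. Jensen's inequality, which is strict here, applied to each equation gives
$$1<s_1<\frac1{1-\mathbb EB},\qquad s_2<s_1^3.\tag{A14}$$

If $\lambda=o(q)$, then $Q/q\to s_1$ in probability. The AHT critical value, divided by $q$, tends to $1/(1-\mathbb EB)$. By (A14), the rejection probability tends to zero.

Now assume $H_0$. Conditioning on $\Omega$ shows that $(Q-\operatorname{tr}\Omega^{-1})/\sqrt q$ converges to $N(0,2s_2)$. After the eigenvalues are truncated away from zero, $\operatorname{tr}\Omega^{-1}$ is a Lipschitz function of the $g_j$, with constant $O\{(q\max_jw_j)^{1/2}\}=O(1)$. By the Gaussian Poincaré inequality, it differs from a non-random sequence by $O_p(1)$. Hence $Q/\sqrt q$, suitably centered, converges to $N(0,2s_2)$.

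Suppose that the Kolmogorov distance between $Q$ and $T^2(q,\eta_m)$ tends to zero along a subsequence. Then $T^2(q,\eta_m)/q\to s_1$ in probability, which forces $\eta_m/(\eta_m-q+1)\to s_1$. By the delta method, $T^2(q,\eta_m)/\sqrt q$, suitably centered, is asymptotically normal with variance
$$s_1^2\{2+2(s_1-1)\}=2s_1^3.$$
This contradicts (A14).

**Part (b).** Put $k=q/2$, $\nu_1=m/3-1$, $\nu_2=2m/3-1$, $\gamma_g=k/\nu_g$, and $\bar\gamma=(\gamma_1+\gamma_2)/2$. The CR2 matrix is block diagonal, so $Q$ is the sum of independent $T^2(k,\nu_1)$ and $T^2(k,\nu_2)$ variables. Therefore
$$Q=\frac k{1-\gamma_1}+\frac k{1-\gamma_2}+O_p(\sqrt q).$$
The variances of the entries of $\Omega$ sum to $k(k+1)(1/\nu_1+1/\nu_2)$, so $q/\eta=\bar\gamma(q+2)/(q+1)$. The AHT critical value is thus $q/(1-\bar\gamma)+O(\sqrt q)$. By convexity,
$$\frac k{1-\gamma_1}+\frac k{1-\gamma_2}-\frac q{1-\bar\gamma}\ge\frac{q(\gamma_1-\gamma_2)^2}4 .$$
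The right side is of order $q^3/m^2$, which dominates $\sqrt q$ when $q/m^{4/5}\to\infty$. The rejection probability therefore tends to one. ∎
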